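# THE PRICE OF RETAINING THE OBJECTIVE IN RAPID INFEASIBILITY DETECTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sequential quadratic optimization method of Burke, Curtis, and Wang converges quadratically to an isolated, nondegenerate infeasible stationary point without using a restoration phase. We ask how much of this rate can survive when the points of least violation form a nondegenerate compact manifold and the iterates must also approach stationary points of the objective on that manifold. For methods that evaluate derivatives up to order $p\ge2$, the R-order per evaluation at which the iterates can approach the manifold drops from $p$ to $\sqrt p$. A local method attains $\sqrt p$. No deterministic method guarantees a larger order independently of the dimension, even if the data are $C^\infty$ and no rate is demanded for the objective. Thus second derivatives give order $\sqrt2$, and order 2 requires fourth derivatives. If the constraints only have Lipschitz second derivatives, then the bound $\sqrt2$ holds already in the plane, for a linear objective, and for randomized methods.

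**Key words.** nonlinear optimization, infeasibility detection, least constraint violation, order of convergence, lower bounds

**AMS subject classifications.** 49M15, 65K05, 90C30, 90C55, 90C60

## 1. Introduction.

A nonlinear optimization method that meets incompatible constraints can discard the objective and minimize constraint violation alone. Alternatively, it can keep the objective and let its weight tend to zero. The sequential quadratic optimization (SQO) method SQuID of Burke, Curtis, and Wang [5] takes the second course. Its iterates nevertheless converge quadratically to an infeasible stationary point that satisfies standard regularity conditions [5, Theorem 4.25]. The authors of [5] ask how far those conditions can be relaxed.

One of the conditions makes the stationary point isolated, so the objective has nothing to decide there. Isolation is easily lost. For example, the infeasible test problems in [5] are formed by imposing $t\le0$ and $t\ge1$ on one variable, and the combined violation of these bounds is constant on $[0,1]$. When many points have the least violation, keeping the objective should offer an advantage over a restoration phase, since the objective can choose among them. We determine how fast infeasibility can be detected by a method that has this advantage.

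Suppose that the points of least violation form a compact manifold $\mathcal M$, and that the regularity conditions of [5] hold transversally to it. We require the limit points of the iterates to be stationary for the objective on $\mathcal M$. They may be approached arbitrarily slowly, as we measure only the distance from the iterates to $\mathcal M$. For methods that use derivatives up to order $p\ge2$, we prove the following.

- Locally, R-order $\sqrt p$ per evaluation is attainable. If the objective is ignored, then order $p$ is attainable (Theorem 4.2).
- For each $q>\sqrt p$, there is a dimension in which every deterministic method fails on some $C^\infty$ problem: either its order is below $q$, or it converges to a point that is not stationary for the objective (Theorem 4.7).
- Under the smoothness assumed in [5], where $p=2$, the bound $\sqrt2$ holds with two variables, a linear objective, and randomization allowed. On these problems, a method whose evaluation points are its iterates has no order above 1 (Theorem 4.11).

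The square root comes from a counting argument. A very accurate iterate must be supported by a long chain of nearby evaluations. If the order exceeds $\sqrt p$, then this chain contains more than half of all evaluations made so far. The chains of two consecutive iterates therefore overlap, and the iterates stop moving before the objective has been optimized.

Section 2 reviews related work. Section 3 describes the problems, the class of methods, and an algorithm. Section 4 contains the analysis, and section 5 discusses its scope.

## 2. Literature review.

Fast local convergence to infeasible stationary points was established for a penalty-SQO method by Byrd, Curtis, and Nocedal [6]. It was obtained in [5] with at most two subproblems per iteration, and later for augmented Lagrangian [2] and interior-point [9] methods. These analyses impose second-order conditions that isolate the limit.

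A separate line of work seeks the best point among those of least violation. Dai and Zhang [10] formulate this problem and observe that infeasible stationarity says nothing about the objective. Augmented Lagrangian methods solve it in various settings; see Birgin, Martínez, and Prudente [3], Chiche and Gilbert [8], and Andrews, Carpentier, and Taylor [1]. For particular schemes in convex hierarchical minimization, it is well known that the weight of the secondary objective should vanish slowly; see Cabot [7]. Zhang, Chen, Xu, and Zhang [16] prove hardness results for zero-respecting first-order methods on convex problems of this kind. We know of no earlier result that determines the order of detection compatible with optimizing the objective.

Our proofs draw on several established ideas. Bounding the order of methods with memory through perturbations that preserve past information goes back to Brent, Winograd, and Wolfe [4] and Woźniakowski [14]. Placing perturbations in unexplored orthogonal directions is standard in oracle complexity [12]. Lower bounds along infinite runs on a single problem have recently been studied, for sublinear rates, by Hinder and Jiang [11]. Our algorithm uses rank-truncated Newton steps, as in Zeng [15], and a restart schedule of the type used for interruptible algorithms by Russell and Zilberstein [13]. The new ingredients are the localization of order bounds to neighborhoods of individual iterates and the overlap argument that leads to $\sqrt p$.

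## 3. Problem class and algorithm description.

We consider the problem

$$\min_x\ f(x)\quad\text{s.t.}\quad c^{\mathcal E}(x)=0,\quad c^{\mathcal I}(x)\le0 \tag{3.1}$$

on $\mathbb R^n$, with violation measure $v(x):=\|c^{\mathcal E}(x)\|_1+\|[c^{\mathcal I}(x)]^+\|_1$. A point $x$ with $v(x)>0$ is an *infeasible stationary point* if $\sum_i\lambda^i\nabla c^i(x)=0$ for multipliers of the following form. A violated constraint has $\lambda^i=\operatorname{sign}c^i(x)$, and a strictly satisfied inequality has $\lambda^i=0$. If $c^i(x)=0$, then $\lambda^i\in[-1,1]$ for $i\in\mathcal E$ and $\lambda^i\in[0,1]$ for $i\in\mathcal I$.

Throughout, $p\ge2$ is an integer, $\|\cdot\|$ is the Euclidean norm, and $[x]_i$ is the $i$th coordinate of $x$.

**Assumption 3.1.** *The function $f$ is $C^2$, and the constraint functions have locally Lipschitz derivatives of order $p$. The set $\mathcal M$ is a compact $C^1$ submanifold without boundary that consists of infeasible stationary points. Each $c^i$ has constant sign on $\mathcal M$, and $\mathcal W$ indexes those that vanish there. At each $x\in\mathcal M$, with multipliers $\overline\lambda(x)$, the following hold:*

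(a) *The gradients $\nabla c^i(x)$, $i\in\mathcal W$, are linearly independent.*

(b) *The multipliers $\overline\lambda^i(x)$, $i\in\mathcal W$, lie strictly between their bounds.*

(c) *$\sum_i\overline\lambda^i(x)\,d^T\nabla^2c^i(x)d>0$ for all $d\notin T_x\mathcal M$ with $\nabla c^{\mathcal W}(x)^Td=0$.*

When $p=2$ and $\mathcal M$ is a point, these are the conditions placed on the constraints in [5, Assumptions 4.18 and 4.19(a)–(c)]. The stationary points of the objective on $\mathcal M$ form the set

$$\mathcal X:=\{x\in\mathcal M:\nabla f(x)\perp T_x\mathcal M\}.$$

**Definition 3.2.** *A deterministic method of degree $p$ generates evaluation points $x_k$ and iterates $y_k$ for $k\ge0$. Both are arbitrary functions of the values and derivatives, through order $p$, of the problem functions at $x_0,\dots,x_{k-1}$. In a randomized method, they are measurable functions of these data and of a random seed that is independent of the problem.*

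Memory and computation are unrestricted. SQuID with unit steps has degree 2 and $y_k=x_k$. Trial points for line searches or corrections are counted among the $x_k$, and $y_k$ may repeat the current iterate while they are examined.

The *order* of a nonnegative sequence $\{\delta_k\}$ is the supremum of those $q>1$ for which $\delta_k\le\exp(-q^k)$ for all large $k$. It is 1 if there is no such $q$. The *detection order* of a run is the order of $\{\operatorname{dist}(y_k,\mathcal M)\}$.

We next describe a local method. It is given the signs of the constraints on $\mathcal M$ and the dimension of $\mathcal M$. Fix the multipliers outside $\mathcal W$ at the values prescribed above, and define

$$z:=(x,\lambda^{\mathcal W}),\qquad F(z):=\nabla_z\sum_i\lambda^ic^i(x),\qquad \mathcal Y:=\{(x,\overline\lambda^{\mathcal W}(x)):x\in\mathcal M\}.$$

We regard $f$ as a function of $z$. The matrix $F'(z)$ is symmetric. Let $P(z)$ be its spectral projector for the $\dim\mathcal M$ eigenvalues of least modulus. Let $J(z)$ be zero on the range of $P(z)$ and the inverse of $F'(z)$ on the orthogonal complement, so that $J(z)F'(z)=I-P(z)$. Finally, let $F_z(d)$ be the Taylor polynomial of degree $p-1$ for $F(z+d)$. For $s\ge0$, set

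$$d^0:=-sP(z)\nabla f(z),\qquad d^{i+1}:=d^i-J(z)F_z(d^i),\qquad \Psi(z,s):=z+d^{p-1}. \tag{3.2}$$

Computing $\Psi(z,s)$ requires one evaluation.

**Algorithm 1.** Infeasibility detection that retains the objective.

1. Choose $z_0$ and $s_0>0$. Set $z_{0,0}\leftarrow z_0$ and $j\leftarrow1$.
2. Set $z_j\leftarrow\Psi(z_{j-1},s_0/j)$ and $z_{j,0}\leftarrow z_j$.
3. For $i=1,\dots,j!$, set $z_{j,i}\leftarrow\Psi(z_{j,i-1},0)$.
4. Set $j\leftarrow j+1$ and go to step 2.

After $k$ evaluations, $y_k$ is the $x$-part of the computed point $z_{j,i}$ with the largest $i$. Ties go to the latest point.

## 4. Convergence analysis.

We first analyze Algorithm 1 and then prove the two lower bounds. Notation introduced within a subsection is local to it. We fix a $C^\infty$ function $\chi:\mathbb R\to[0,1]$ that equals 1 on $[-1,1]$ and vanishes outside $(-2,2)$.

### 4.1. An attainable order.

Write $\Delta(z):=\operatorname{dist}(z,\mathcal Y)$, let $\overline z$ denote a point of $\mathcal Y$ nearest to $z$, and define $g:=P\nabla f$ on $\mathcal Y$. The first lemma shows that (3.2) is a projected gradient step combined with a correction of order $p$.

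**Lemma 4.1.** *Suppose Assumption 3.1 holds. Then $g$ vanishes exactly at the points of $\mathcal Y$ whose $x$-part lies in $\mathcal X$. Moreover, there are $C\ge1$ and $\delta_0>0$ such that, if $\Delta(z)\le\delta_0$, $0\le s\le\delta_0$, and $\delta:=\Delta(z)+s$, then*

$$\Delta(\Psi(z,s))\le C\delta^p\quad\text{and}\quad\|\Psi(z,s)-\overline z+sg(\overline z)\|\le C\delta^2. \tag{4.1}$$

*Proof.* By Assumption 3.1(a), $\overline\lambda$ is $C^1$, so $\mathcal Y$ is a compact $C^1$ manifold. Since $F$ vanishes on $\mathcal Y$, we have $T_z\mathcal Y\subseteq\ker F'(z)$ there. Conversely, if $F'(z)(d,\mu)=0$, then $\nabla c^{\mathcal W}(x)^Td=0$ and the quadratic form in Assumption 3.1(c) vanishes at $d$. Hence $d\in T_x\mathcal M$, and $d$ determines $\mu$ by linear independence. Thus $\ker F'(z)=T_z\mathcal Y$, which proves the first claim.

By compactness, the nonzero eigenvalues of $F'$ on $\mathcal Y$ are bounded away from zero. Therefore, near $\mathcal Y$, the map $P$ is Lipschitz and $J$ is bounded.

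We show by induction that $d^i=O(\delta)$ and $\Delta(z+d^i)=O(\delta^{i+1})$ for $i\le p-1$. This is clear for $i=0$. Given the claim for some $i\le p-2$, let $\zeta\in\mathcal Y$ be nearest to $z+d^i$, and put $\nu:=z+d^i-\zeta$. Then $P(\zeta)\nu=0$ and $\zeta-z=O(\delta)$. Taylor's theorem gives $F_z(d^i)=F'(z)\nu+O(\delta\|\nu\|+\delta^p)$, so

$$J(z)F_z(d^i)=\nu+O(\delta\|\nu\|+\delta^p). \tag{4.2}$$

Hence $z+d^{i+1}=\zeta+O(\delta^{i+2})$, which completes the induction.

The same calculation gives $J(z)F(z)=z-\overline z+O(\delta^2)$. Since $J(z)F'(z)d^0=0$, we obtain $z+d^1=\overline z+d^0+O(\delta^2)$. The later increments are $O(\delta^2)$ by (4.2), and $d^0=-sg(\overline z)+O(\delta^2)$. This proves (4.1). ∎

We can now compare Algorithm 1 with the iteration that ignores the objective.

**Theorem 4.2.** *Suppose Assumption 3.1 holds and that $\Delta(z_0)$ and $s_0>0$ are sufficiently small. Then the following hold:*

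(a) *The iteration $z\leftarrow\Psi(z,0)$ from $z_0$ has detection order at least $p$.*

(b) *Algorithm 1 has detection order at least $\sqrt p$, and $\operatorname{dist}(y_k,\mathcal X)\to0$.*

*Proof.* Decrease $\delta_0$ so that $C(2\delta_0)^{p-1}\le1/4$, and let $\Delta(z_0),s_0\le\delta_0$. The first bound in (4.1) is then at most $\delta/4$.

Consider steps with $s=0$ from a point $z$ with $\Delta(z)\le\delta_0$. The quantity $C^{1/(p-1)}\Delta$ is initially at most $1/2$, and after each step it is at most the $p$th power of its previous value. After $i$ steps we thus have $\Delta\le2^{-p^i}$, which proves (a). By (4.1), the total length of these steps is $O(\Delta(z))$.

For (b), induction gives $\Delta(z_j)\le\delta_0/(j+1)$. After $i$ inner steps of cycle $j$, the number of evaluations is

$$k=j+\sum_{l=1}^{j-1}l!+i\le(2+o(1))\max\{(j-1)!,\,i\}.$$

The iterate $y_k$ has therefore undergone at least $(1/2-o(1))k$ steps with $s=0$. This gives order at least $\sqrt p$.

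Next, (4.1) yields $\overline z_j=\overline z_{j-1}-(s_0/j)g(\overline z_{j-1})+O(j^{-2})$, and hence

$$f(\overline z_j)\le f(\overline z_{j-1})-(s_0/j)\|g(\overline z_{j-1})\|^2+O(j^{-2}).$$

It follows that $\sum_j\|g(\overline z_j)\|^2/(j+1)<\infty$. We also have $g(\overline z_j)-g(\overline z_{j-1})=O(1/j)$. Thus, if $\|g(\overline z_j)\|\ge2\eta>0$, then $\|g(\overline z_l)\|\ge\eta$ for $j\le l\le(1+\eta')j$, where $\eta'>0$ does not depend on $j$. Each such range contributes at least a fixed positive amount to the series, so $g(\overline z_j)\to0$. During cycle $j$, the iterate lies within $O(1/j)$ of the $x$-part of $\overline z_{j-1}$ or $\overline z_j$. The result follows by compactness. ∎

### 4.2. A lower bound for smooth problems.

We construct a problem while the method runs. Fix $\tau>p$, and choose an integer $N\ge1$ and a number $\Lambda\ge1$ such that

$$\frac1\Lambda+\frac p\tau+\frac{(p+1)\tau^{-N}}{\tau-1}\le1. \tag{4.3}$$

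Let $n:=2N+3$. The construction processes a list of *nodes* $\xi_1,\xi_2,\ldots\in\mathbb R^n$, one at a time. The list will contain all evaluation points and some iterates.

Set $r_j:=4^{-j}$. The *parent* $j^-$ of $j$ is the largest $i<j$ with $\|\xi_i-\xi_j\|\le3r_j$, if there is one. The *ancestors* of $j$ are its parent, the parent of its parent, and so on. The $N$ largest ancestors are called *recent*, and any others are called *remote*.

**Lemma 4.3.** *For every list of nodes, the following hold:*

(a) *If $i$ is an ancestor of $j$, then $\|\xi_i-\xi_j\|\le r_i$.*

(b) *If $i<j$ and $\|\xi_i-\xi_j\|\le3r_j$, then $i$ is an ancestor of $j$.*

(c) *If $i$ is an ancestor of $j$, $i<l<j$, and $\|\xi_l-\xi_j\|\le2r_l$, then $i$ is an ancestor of $l$.*

*Proof.* Part (a) follows from $\sum_{l>i}3r_l=r_i$.

For (b), use induction on $j$. Either $i=j^-$, or $i<j^-$ and $\|\xi_i-\xi_{j^-}\|\le6r_j\le3r_{j^-}$. In the second case $i$ is an ancestor of $j^-$.

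Part (c) is clear if $l$ is an ancestor of $j$. Otherwise, let $i'$ be the largest ancestor of $j$ below $l$. All other indices on the path from $j$ to $i'$ exceed $l$, so $\|\xi_{i'}-\xi_j\|\le r_l$. Hence $\|\xi_{i'}-\xi_l\|\le3r_l$, and $i'$ is an ancestor of $l$ by (b). Since $i$ is $i'$ or an ancestor of $i'$, the result follows. ∎

Define $u_0:\mathbb R^n\to\mathbb R^{2N+2}$ and a cutoff function by

$$u_0(x):=([x]_1^2+[x]_2^2-1,\ [x]_3,\dots,[x]_n),\qquad\chi_0(x):=\chi(4\|u_0(x)\|).$$

Let $t(x)$ be the polar angle of $([x]_1,[x]_2)$, and let $a_j:=\epsilon e^{-j^2}$ with $0<\epsilon\le1/8$.

When node $j$ arrives, choose a unit vector $b_j$ that is orthogonal to $u_{j-1}(\xi_j)$, and also to $u_{j-1}(\xi_i)$ and $b_i$ for every recent ancestor $i$ of $j$. This is possible because there are at most $2N+1$ conditions. Then define

$$\begin{aligned}
\ell_j(x)&:=b_j^Tu_{j-1}(x),\\
w_j(x)&:=a_j\,\chi_0(x)\,\chi\!\left(\frac{\|x-\xi_j\|}{r_j}\right)\ell_{j^-}(x)^p\prod_{i\text{ remote ancestor of }j}\ell_i(x)^{p+1},\\
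u_j(x)&:=u_{j-1}(x)+w_j(x)b_j.
\end{aligned} \tag{4.4}$$

The factor $\ell_{j^-}^p$ is omitted if $j$ has no parent. The problem will have the single constraint

$$c(x):=1+\|u(x)\|^2\le0,\qquad\text{where }u:=\lim_ju_j. \tag{4.5}$$

The next lemma shows that this constraint belongs to our class.

**Lemma 4.4.** *For all sufficiently small $\epsilon$, and for every list of nodes, the maps $u_j$ converge uniformly together with all derivatives. The set $\mathcal M:=\{u=0\}=\operatorname{argmin}v$ is a smooth closed curve parametrized by $t$, and the constraint (4.5) satisfies Assumption 3.1. Moreover,*

$$\operatorname{dist}(x,\mathcal M)\ge\min\{1,\|u(x)\|/5\}\quad\text{for all }x. \tag{4.6}$$

*Proof.* On the support of $\chi_0$ we have $\|u_0\|\le1/2$. By induction, $|\ell_j|\le1$ there and $|w_j|\le a_j$ everywhere.

Let $r\ge1$. Suppose that $\sum_j\sup\|D^{r'}w_j\|$ is bounded for each $r'<r$, uniformly in $\epsilon$ and the nodes. The function $w_j/a_j$ is a product of $O(j)$ factors, each bounded by 1 on the support of $\chi_0$. The derivatives of the cutoffs through order $r$ are $O(4^{jr})$. In the Leibniz expansion of $D^rw_j$, an $r$th derivative of some $\ell_i$ is multiplied only by undifferentiated factors. Consequently, $B_j:=1+\sum_{l\le j}\sup\|D^rw_l\|$ satisfies $B_j\le(1+C_r^ja_j)B_{j-1}$ for a constant $C_r$. Thus

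$$B_j\le\exp\Big(\epsilon\sum_{l\ge1}C_r^le^{-l^2}\Big).$$

By induction on $r$, all derivatives converge, and $\sup\|D^r(u-u_0)\|=O(\epsilon)$ for each $r$.

Take $\epsilon$ so small that this supremum is at most $1/10$ for $r=0,1$. Outside $\{\|u_0\|\le1/2\}$, the map $u$ has no zeros. Inside this set, use $(t,u_0)$ as coordinates. For each $t$, the contraction principle gives exactly one zero of $u$. It depends smoothly on $t$, and $u'$ has full row rank there. On $\mathcal M$ we have $\nabla c=0$ and $\nabla^2c=2u'^Tu'$, so Assumption 3.1 holds with $\mathcal W=\emptyset$. Finally, $\|u'\|\le5$ within unit distance of $\mathcal M$, which gives (4.6). ∎

We next check that a new node does not change the information given at earlier ones.

**Lemma 4.5.** *If $i<j$, then $u_j(\xi_i)=u_{j-1}(\xi_i)$, and $\|u_j\|^2$ and $\|u_{j-1}\|^2$ have the same derivatives through order $p$ at $\xi_i$.*

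*Proof.* We have $\|u_j\|^2-\|u_{j-1}\|^2=(2\ell_j+w_j)w_j$.

If $i$ is not an ancestor of $j$, then $w_j$ vanishes near $\xi_i$ by Lemma 4.3(b). If $i$ is a remote ancestor, then $w_j=O(\|x-\xi_i\|^{p+1})$ because $\ell_i(\xi_i)=0$.

If $i$ is a recent ancestor, then it is $j^-$ or a recent ancestor of $j^-$. The choices of $b_{j^-}$ and $b_j$ give $\ell_{j^-}(\xi_i)=\ell_j(\xi_i)=0$. Hence $w_j=O(\|x-\xi_i\|^p)$ and $2\ell_j+w_j=O(\|x-\xi_i\|)$. ∎

The central estimate bounds the accuracy of a node in terms of the number of its ancestors.

**Lemma 4.6.** *If $j$ has $\nu$ ancestors, then $\|u(\xi_j)\|\ge(a_j/4)^{\Lambda\tau^\nu}$.*

*Proof.* Define $\kappa_0:=1$ and

$$\kappa_m:=1+p\kappa_{m-1}+(p+1)\sum_{0\le l<m-N}\kappa_l .$$

This sequence is increasing, and $\kappa_m\le\Lambda\tau^m$ by (4.3) and induction. Put $\delta:=a_j/4$. All functions below are evaluated at $\xi_j$.

By Lemma 4.5, $u=u_{j-1}+w_jb_j$, and the two summands are orthogonal. It therefore suffices to assume $\|u_{j-1}\|\le\delta^{\kappa_\nu}$ and prove $|w_j|\ge\delta^{\kappa_\nu}$. Under this assumption $\|u_0\|\le1/4$, so $\chi_0=1$.

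For an ancestor $i$ of $j$, we have

$$b_i^Tu_{j-1}=\ell_i+w_i+\sum_{i<l<j}w_l\,b_i^Tb_l .$$

If $w_l\ne0$ in this sum, then $i$ is an ancestor of $l$ by Lemma 4.3(c). If it is a recent one, then $b_i^Tb_l=0$. If it is a remote one, then $|w_l|\le a_l|\ell_i|$. Since $\sum_la_l\le1$, we conclude that

$$2|\ell_i|\ge|w_i|-\delta^{\kappa_\nu}. \tag{4.7}$$

Let $i_0<\dots<i_{\nu-1}$ be the ancestors of $j$, and let $i_\nu:=j$. By Lemma 4.3(a), the cutoff in each $w_{i_m}$ equals 1 at $\xi_j$. Suppose that $|\ell_{i_l}|\ge\delta^{\kappa_l}$ for all $l<m$. As $a_{i_m}\ge4\delta$, formula (4.4) gives $|w_{i_m}|\ge4\delta^{\kappa_m}$. If $m<\nu$, then (4.7) gives $|\ell_{i_m}|\ge\delta^{\kappa_m}$. Induction on $m$ yields $|w_j|\ge4\delta^{\kappa_\nu}$. ∎

It remains to select the nodes and to construct the objective.

**Theorem 4.7.** *Let $p\ge2$ and $q>\sqrt p$. There is a dimension $n$ with the following property. For every deterministic method of degree $p$, there is a $C^\infty$ problem on $\mathbb R^n$ with one constraint that satisfies Assumption 3.1, with $\mathcal M=\operatorname{argmin}v$ a closed curve, and on which one of the following occurs:*

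(i) *The detection order is less than $q$.*

(ii) *The iterates converge to a point of $\mathcal M\setminus\mathcal X$.*

*Proof.* Choose $\tau>p$ and $\gamma\in(1/2,1)$ with $\tau^\gamma<q$, and take $n$ and $\epsilon$ as above. Start with an empty list, the objective 0, and $I_0:=[0,1]$. When the method has produced $x_k$ and $y_k$, perform the following three operations.

First, determine the ancestors that $y_k$ would have as the next node. If there are at most $\gamma k$ of them, append $y_k$ to the list. In this case we say that $y_k$ is *tested*.

Second, if $k=m^2$ for an integer $m\ge1$, add a term to the objective. Let $I_m$ be a closed outer third of $I_{m-1}$ whose distance from $t(y_k)$ in $\mathbb R/\pi\mathbb Z$ is at least $3^{-m}/2$. One of the two outer thirds qualifies, since they are $3^{-m}$ apart. (If $t(y_k)$ is undefined, take either.) Let $\varphi_m$ be a smooth $2\pi$-periodic function whose derivative vanishes on $I_m$ and $I_m+\pi$, is negative between them, and is positive between $I_m+\pi$ and $I_m+2\pi$. The new term is

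$$f_m(x):=\eta_m\,\chi_0(x)\,\varphi_m(t(x))\prod_{l<k}\big(1-\chi(\|x-x_l\|/\delta_m)\big).$$

The values $u(x_l)$ for $l<k$ are already determined by Lemma 4.5, and they are nonzero by Lemma 4.6. Choose $\delta_m>0$ with $2\delta_m<\min\{1,\|u(x_l)\|/5\}$ for all $l<k$. Then choose $\eta_m>0$ so that the $C^m$ norm of $f_m$ is at most $\epsilon2^{-m}$.

Third, append $x_k$ to the list, say as node $j$. Answer the evaluation using $1+\|u_j\|^2$ and the sum of the terms $f_m$ defined so far.

Let $f:=\sum_mf_m$, and let $c$ be given by (4.5). Both functions are $C^\infty$. Each $f_m$ vanishes near all earlier evaluation points. Together with Lemmas 4.4 and 4.5, this shows that all answers agree with $(f,c)$. We have therefore described the run of the method on this problem.

By (4.6) and the choice of $\delta_m$, we have $f=\sum_m\eta_m\varphi_m(t)$ on $\mathcal M$. Let $\theta$ be the common point of the intervals $I_m$. The derivative of this sum is zero at $\theta$ and $\theta+\pi$, negative on $(\theta,\theta+\pi)$, and positive on $(\theta+\pi,\theta+2\pi)$. Thus $\mathcal X$ consists of the two points of $\mathcal M$ with $t\equiv\theta\pmod\pi$.

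*Case 1.* Suppose that infinitely many iterates are tested. A tested iterate $y_k$ has node index at most $2k+1$. By Lemma 4.6 and (4.6), it satisfies

$$\operatorname{dist}(y_k,\mathcal M)\ge\exp\big(-O(k^2)\,\tau^{\gamma k}\big).$$

The detection order is then at most $\tau^\gamma<q$.

*Case 2.* Suppose that only $A<\infty$ iterates are tested. For large $k$, each of $y_k$ and $y_{k+1}$ would have had more than $\gamma k$ ancestors, all among the first $k+A+1$ nodes. The two sets of ancestors have more than $(2\gamma-1)k-A-1$ elements in common, so they share an index $i$ at least this large. By Lemma 4.3(a),

$$\|y_{k+1}-y_k\|\le2r_i=O(4^{-(2\gamma-1)k}).$$

Hence $y_k$ converges to some $y_*$, and $\|y_k-y_*\|=O(4^{-(2\gamma-1)k})$. If $y_*\in\mathcal X$, then the distance from $t(y_{m^2})$ to $\theta$ in $\mathbb R/\pi\mathbb Z$ is $O(4^{-(2\gamma-1)m^2})$. By construction, this distance is at least $3^{-m}/2$, a contradiction. Therefore (ii) occurs if $y_*\in\mathcal M$, and (i) occurs otherwise. ∎

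Theorem 4.7 does not rely on a poor starting point. As $\epsilon\to0$, the problem tends in every $C^r$ norm to the fixed problem with $f=0$ and $c=1+\|u_0\|^2$. A starting point on the circle $\{u_0=0\}$ is then arbitrarily close to $\mathcal M$, while the constants in Lemma 4.1 remain uniform. Theorems 4.2 and 4.7 thus identify $\sqrt p$ as the optimal dimension-independent order.

The same construction shows that $p$ is the optimal dimension-independent order when the objective is ignored. Test $y_k$ exactly when $k$ is a square. It then has at most $k+\sqrt k$ ancestors, so the order is at most $\tau$.

### 4.3. A lower bound in the plane.

Theorem 4.7 uses many variables, a degenerate objective, and determinism. We now remove all three features for $p=2$, using constraints with the smoothness assumed in [5].

For constants $B>1$ and $\epsilon>0$, let $h_j:=B^{-j}$ and $a_j:=\epsilon h_j^2/j^2$. Let $\psi(x):=\chi([x]_1)\chi([x]_2)$. With independent uniform signs $\omega_{j,i},\omega'_{j,i}\in\{-1,1\}$, define on $\mathbb R^2$

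$$\begin{aligned}
S_j(x)&:=\sum_{i\in\mathbb Z^2}\psi(x/h_j-i)\big(\omega_{j,i}+\omega'_{j,i}[x/h_j-i]_1\big),\\
u_0(x)&:=\|x\|^2-1,\qquad w_j:=a_j\,\chi(u_{j-1}/h_j)\,S_j,\qquad u_j:=u_{j-1}+w_j .
\end{aligned}$$

With $u:=\lim_ju_j$, our random problem is

$$\min_x\ [x]_2\quad\text{s.t.}\quad1+u(x)^2\le0. \tag{4.8}$$

**Lemma 4.8.** *There is $B$ such that, for all sufficiently small $\epsilon$ and all choices of signs, $u$ is $C^2$ and $\|D^r(u-u_0)\|\le1/10$ for $r\le2$. Moreover,*

$$\sum_{l\ge j}|w_l|\le\frac{h_j}{10}\quad\text{and}\quad\|D^r(u-u_j)\|\le\frac{a_j}{4h_j^r}\quad\text{for }r=0,1. \tag{4.9}$$

*Problem (4.8) satisfies Assumption 3.1 with $p=2$ and $\mathcal M=\{u=0\}$. This set is a closed curve of positive curvature, and $\mathcal X=\{u=\partial_1u=0\}$ consists of its lowest and highest points.*

*Proof.* At most 25 terms of $S_j$ are involved near any point, so $D^rS_j=O(h_j^{-r})$. By the chain and product rules, there is $C\ge2$, depending only on $\chi$, such that

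$$\|D^rw_j\|\le Ca_jh_j^{-r}\quad(0\le r\le3) \tag{4.10}$$

at every point where $\|D^ru_{j-1}\|\le4h_j^{1-r}$ for $r=1,2,3$. Take $B:=4C+1$ and $\epsilon\le1/(20C)$.

Suppose that (4.10) holds everywhere for all indices below $j$. Then $|u_{j-1}-u_0|\le1/10$, so $w_j$ is supported in the annulus $\{|u_0|\le1/2\}$. On this annulus, for $r=1,2,3$,

$$\|D^ru_{j-1}\|\le3+C\epsilon\sum_{l<j}l^{-2}h_l^{2-r}\le4h_j^{1-r}.$$

Hence (4.10) holds everywhere for all $j$. Summation gives the stated bounds on $u$ and (4.9).

To see that $u^2$ has a locally Lipschitz Hessian, it suffices to bound $D^3(u_J^2)$ on bounded sets, uniformly in $J$. The only term not yet controlled is $2u_JD^3u_J$. For $j\le J$, we have $|u_J|\le3h_j$ on the support of $w_j$ by (4.9). Thus $|u_J|\,\|D^3w_j\|\le3C\epsilon/j^2$, which is summable. The remaining claims follow because $u$ is strongly convex, $u(0)=-1$, and $\nabla^2(u^2)=2\nabla u\nabla u^T$ on $\mathcal M$. ∎

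To treat $\mathcal M$ and $\mathcal X$ together, write

$$\mathcal M_0:=\mathcal M,\qquad\mathcal M_1:=\mathcal X,\qquad R_0:=|u|,\qquad R_1:=\max\{|u|,|\partial_1u|\}.$$

Lemma 4.8 gives $\operatorname{dist}(\xi,\mathcal M_r)\ge\min\{1,R_r(\xi)/5\}$. Fix a randomized method of degree 2, and define

$$s_k(\xi):=\min\{1,\|\xi-x_0\|,\dots,\|\xi-x_{k-1}\|\}.$$

The next lemma limits the accuracy of a point in terms of its distance from earlier evaluations.

**Lemma 4.9.** *Let $r\in\{0,1\}$ and $\tau>2-r$. With probability one, for all large $K$,*

$$\operatorname{dist}(\xi,\mathcal M_r)\ge\min\{2s_k(\xi),e^{-K}\}^\tau\quad\text{for all }k\le K\text{ and }\xi\in\{x_k,y_k\}. \tag{4.11}$$

*Proof.* Let an evaluation at $x$ reveal every sign whose index $(j,i)$ satisfies $\|x/h_j-i\|_\infty\le2$. These signs determine each $u_j$ near $x$, and hence they determine $u$ and its first two derivatives at $x$. Condition on the seed and the signs revealed by the first $k$ evaluations. Then $\xi$ is fixed. The unrevealed signs remain independent and uniform, since each batch of revealed indices depends only on earlier information.

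Suppose $s:=s_k(\xi)>0$, as otherwise (4.11) is trivial. Let $j$ be the least index with $4h_j\le s$, so that $h_j\ge s/(4B)$. For $l\ge j$, let $i_l$ be a lattice point nearest to $\xi/h_l$. The signs indexed by $(l,i_l)$ are unrevealed, because only a point within $2.5\sqrt2\,h_l<s$ of $\xi$ could have revealed them. We claim that, conditionally, for every $m\ge0$,

$$\mathbb P\big(R_r(\xi)\le\tfrac12a_{j+m}h_{j+m}^{-r}\big)\le2^{-m-1}. \tag{4.12}$$

On the event in (4.12), for $j\le l\le j+m$, the bounds (4.9) give

$$|u_{l-1}(\xi)|<h_l\quad\text{and}\quad|\partial_1^ru_l(\xi)|<a_lh_l^{-r}.$$

By the first inequality, the cutoff in $w_l$ equals 1 near $\xi$. The second then reads

$$|\partial_1^r(u_{l-1}+a_lS_l)(\xi)|=|T_l+a_lh_l^{-r}\sigma_l|<a_lh_l^{-r}.$$

Here $\sigma_l$ is $\omega_{l,i_l}$ if $r=0$ and $\omega'_{l,i_l}$ if $r=1$, and $T_l$ does not depend on $\sigma_l,\sigma_{l+1},\dots$. At most one value of $\sigma_l$ satisfies this inequality. Fixing all other signs and exposing $\sigma_j,\dots,\sigma_{j+m}$ in turn proves (4.12).

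Now take $m=m_0+\lceil2\log_2(k+1)\rceil$. The probability that the event in (4.12) occurs for some $k$ and some $\xi\in\{x_k,y_k\}$ is at most $2^{1-m_0}$. Almost surely, there is therefore an $m_0$ for which it never occurs.

Choose $\tau'\in(2-r,\tau)$. Since $a_lh_l^{-r}$ is at least a constant times $h_l^{\tau'}$, there are a constant $L$ and a random $\kappa>0$ such that

$$\operatorname{dist}(\xi,\mathcal M_r)\ge\kappa(k+1)^{-L}s_k(\xi)^{\tau'}$$

for all $k$ and $\xi\in\{x_k,y_k\}$. This implies (4.11) as soon as $e^{-K(\tau-\tau')}\le\kappa2^{-\tau'}(K+1)^{-L}$. ∎

This estimate forces many evaluations near any accurate point. Write $E(D):=\exp(-e^D)$.

**Lemma 4.10.** *Let $r\in\{0,1\}$ and $\tau>2-r$. With probability one, the following holds for all large $K$. Suppose that $\zeta\in\mathcal M_r$, that $\log K\le D'\le D$, and that $\|\xi-\zeta\|<E(D)$ for some $\xi\in\{x_k,y_k\}$ with $k\le K$. Then at least $\lfloor(D-D')/\log\tau\rfloor$ of the points $x_0,\dots,x_{K-1}$ lie within $E(D')$ of $\zeta$.*

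*Proof.* Let $\delta\le e^{-K}$ satisfy $\|\xi-\zeta\|<\delta^\tau$. For large $K$ we have $\delta^\tau\le\delta/2$. Consider the first point of $x_0,\dots,x_{k-1},\xi$ whose distance from $\zeta$ is less than $\delta$. If that distance were less than $\delta^\tau$, the point would be at least $\delta/2$ from all its predecessors, contrary to (4.11). Hence some $x_l$ with $l<k$ satisfies $\delta^\tau\le\|x_l-\zeta\|<\delta$.

Apply this with $\delta=E(D'+i\log\tau)$ for $0\le i<\lfloor(D-D')/\log\tau\rfloor$. The resulting annuli are disjoint. ∎

Counting near $\mathcal M$ and near $\mathcal X$ now gives the second lower bound.

**Theorem 4.11.** *Let any randomized method of degree 2 be applied to the random problem (4.8). With probability one, the following hold:*

(a) *If $\{y_k\}$ has a limit point in $\mathcal X$, then the detection order is at most $\sqrt2$.*

(b) *If $\{x_k\}$ has a limit point in $\mathcal X$, then $\{\operatorname{dist}(x_k,\mathcal M)\}$ has order 1.*

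*Proof.* We work on the event that Lemmas 4.9 and 4.10 hold for all admissible rational $\tau$. Apply Lemma 4.10 with $r=1$, $D'=\log K$, $D=\beta K$, and $0<\log\tau<\beta$. Only $K$ evaluation points are available. Hence, for every $\beta>0$ and all large $K$,

$$\operatorname{dist}(\xi,\mathcal X)\ge E(\beta K)\quad\text{for all }k\le K\text{ and }\xi\in\{x_k,y_k\}. \tag{4.13}$$

For (a), suppose that the detection order exceeds $\sqrt2$. Then there are a rational $\tau>2$ and numbers $\alpha>\beta>0$ such that $\alpha-\beta>\frac12\log\tau$ and $\operatorname{dist}(y_k,\mathcal M)<E(\alpha k)$ for large $k$. Consider the balls of radius $E(\beta k)$ about points of $\mathcal M$ nearest to $y_k$ and to $y_{k+1}$. By Lemma 4.10 with $r=0$ and $K=k+1$, for large $k$ each ball contains at least

$$\lfloor(\alpha-\beta)k/\log\tau\rfloor>(k+1)/2$$

of the points $x_0,\dots,x_k$. The balls therefore intersect, and $\|y_{k+1}-y_k\|\le4E(\beta k)$. It follows that $y_k$ converges to some $y_*$, with $\|y_k-y_*\|<E(\beta k/2)$ for large $k$. By (4.13), $y_*\notin\mathcal X$.

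For (b), suppose that $\operatorname{dist}(x_k,\mathcal M)\le E(\alpha k)$ for some $\alpha>0$ and all large $k$. Then (4.11), with $r=0$, $\tau=3$, and $K=k$, gives $s_k(x_k)\le E(\alpha k/2)$ for large $k$. For large $K$, every limit point of $\{x_k\}$ thus lies within $\sum_{k>K}E(\alpha k/2)<E(\alpha K/3)$ of $\{x_0,\dots,x_K\}$. By (4.13), no limit point belongs to $\mathcal X$. ∎

The argument also applies to a feasible problem, where retaining the objective just means approaching Karush–Kuhn–Tucker (KKT) points.

**Corollary 4.12.** *Let any randomized method of degree 2 be applied to minimize $[x]_2$ subject to $u(x)=0$, where $u$ is the random $C^2$ function above. With probability one, if $\{y_k\}$ has a KKT limit point, then $\{v(y_k)\}$ has order at most $\sqrt2$.*

*Proof.* The signs revealed in the proof of Lemma 4.9 also determine the answers for this problem, so Theorem 4.11 applies to the run. The KKT points form the set $\mathcal X$. The radial derivative of $u$ exceeds 1 on $\{|u_0|\le1/2\}$, so $\operatorname{dist}(y,\mathcal M)\le|u(y)|=v(y)$ whenever $v(y)$ is small. ∎

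## 5. Conclusion.

At an isolated infeasible stationary point, the analysis in [5] shows that keeping the objective costs nothing in the order of convergence. Once the objective has a manifold of least violation to choose from, the best dimension-independent order for deterministic methods falls from $p$ to $\sqrt p$. Consequently, no change to the subproblems, multiplier estimates, or penalty updates of SQuID can guarantee both quadratic detection per evaluation and stationarity of the objective on such manifolds. Order 2 per iteration can be recovered with fourth derivatives, or with two evaluation points per iteration.

These bounds are asymptotic, and they concern a single sequence of iterates that serves both purposes. They do not apply to a solver that returns one point as its infeasibility certificate and another as its best candidate, nor to one that plans for a tolerance fixed in advance. We have not determined the optimal order for $C^\infty$ problems in a fixed dimension, or whether Theorem 4.7 extends to randomized methods.

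## REFERENCES

[1] R. Andrews, J. Carpentier, and A. Taylor, *Augmented Lagrangian methods for infeasible convex optimization problems and diverging proximal-point algorithms*, arXiv:2506.22428, 2025.

[2] P. Armand and N. N. Tran, *An augmented Lagrangian method for equality constrained optimization with rapid infeasibility detection capabilities*, J. Optim. Theory Appl., 181 (2019).

[3] E. G. Birgin, J. M. Martínez, and L. F. Prudente, *Optimality properties of an augmented Lagrangian method on infeasible problems*, Comput. Optim. Appl., 60 (2015).

[4] R. Brent, S. Winograd, and P. Wolfe, *Optimal iterative processes for root-finding*, Numer. Math., 20 (1973).

[5] J. V. Burke, F. E. Curtis, and H. Wang, *A sequential quadratic optimization algorithm with rapid infeasibility detection*, SIAM J. Optim., 24 (2014), pp. 839–872.

[6] R. H. Byrd, F. E. Curtis, and J. Nocedal, *Infeasibility detection and SQP methods for nonlinear optimization*, SIAM J. Optim., 20 (2010), pp. 2281–2299.

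[7] A. Cabot, *Proximal point algorithm controlled by a slowly vanishing term: Applications to hierarchical minimization*, SIAM J. Optim., 15 (2005).

[8] A. Chiche and J. Ch. Gilbert, *How the augmented Lagrangian algorithm can deal with an infeasible convex quadratic optimization problem*, J. Convex Anal., 23 (2016).

[9] Y.-H. Dai, X.-W. Liu, and J. Sun, *A primal-dual interior-point method capable of rapidly detecting infeasibility for nonlinear programs*, arXiv:1807.02900, 2018.

[10] Y.-H. Dai and L. Zhang, *Optimization with least constraint violation*, arXiv:2010.02493, 2020.

[11] O. Hinder and Y. Jiang, *Asymptotic lower bounds for continuous optimization*, arXiv:2609.34303, 2026.

[12] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[13] S. J. Russell and S. Zilberstein, *Composing real-time systems*, in Proceedings of the 12th International Joint Conference on Artificial Intelligence, 1991.

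[14] H. Woźniakowski, *Maximal stationary iterative methods for the solution of operator equations*, SIAM J. Numer. Anal., 11 (1974).

[15] Z. Zeng, *A Newton's iteration converges quadratically to nonisolated solutions too*, Math. Comp., 92 (2023).

[16] H. Zhang, L. Chen, J. Xu, and J. Zhang, *Functionally constrained algorithm solves convex simple bilevel problems*, arXiv:2409.06530, 2024.
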